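\documentclass{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\rhodf}{\ensuremath{\rho\mathrm{df}}}
\newcommand{\rhoneg}{\ensuremath{\rho\mathrm{df}_\bot^\neg}}
\newcommand{\spp}{\mathsf{sp}}
\newcommand{\subc}{\mathsf{sc}}
\newcommand{\type}{\mathsf{type}}
\newcommand{\dom}{\mathsf{dom}}
\newcommand{\range}{\mathsf{range}}
\newcommand{\disjC}{\bot_{\mathsf c}}
\newcommand{\disjP}{\bot_{\mathsf p}}
\newcommand{\sub}{\mathord{\sqsubseteq}}
\newcommand{\DR}{\mathsf{R}}
\newcommand{\DP}{\mathsf{P}}
\newcommand{\DC}{\mathsf{C}}
\newcommand{\DL}{\mathsf{L}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ext}[1]{[\![#1]\!]}
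\newcommand{\clos}{\mathsf{Cl}}
\newcommand{\finent}{\models_{\mathrm{fin}}}

\title{A Short Completeness Proof for a Repaired Deductive System\\
for RDFS with Negative Statements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Straccia and Casini extended the RDFS fragment \rhodf\ with negated terms,
disjointness and universally quantified triples ($\star$-triples), and stated
that their deductive system is sound and complete. We show that this statement
is false in both directions, so it cannot be proved at full strength.

We give short proofs of two corrected statements, reading blank nodes
existentially and subjects and objects as resources. Both proofs rest on the
observation that the semantic conditions and the essential rules are the same
list of implications.
$(i)$~With two restrictions on instantiation, the original system is sound. It
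is complete if the conclusion has no $\star$-triple and the premise graph uses
only URIs as classes and properties and derives no self-disjoint property.
$(ii)$~A repaired system, which drops ten rules, admits generalised triples and
adds a case distinction, is sound and complete for all graphs when domains may
have any size. For finite domains, which the original definition prescribes, we
prove this when no $\star$-triple of the conclusion contains a blank node.
\end{abstract}

\section{Introduction}

\emph{RDF Schema} (RDFS) describes a domain by triples $(s,p,o)$, each relating
a subject to an object through a property. For instance,
\[
(\mathtt{fever},\mathtt{hasDrugTreatment},\mathtt{paracetamol}),\qquad
(\mathtt{hasDrugTreatment},\range,\mathtt{drugTreatment})
\]
record a treatment for fever and the kind of value that the property takes. The
logic \rhoneg\ of Straccia and Casini~\cite{SC} adds \emph{negative} statements
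under a four-valued semantics. One of them is
\[
(\mathtt{fever},\neg\mathtt{hasDrugTreatment},\star_{\neg\mathtt{drugTreatment}})\ ,
\]
which reads ``whatever is not a drug treatment is not a drug treatment for
fever''.

The main theorem of~\cite{SC} asserts that a system of 34 rules derives exactly
the entailed graphs.\footnote{All statements about~\cite{SC}, and all numbering,
refer to the arXiv version.} However, the first two triples above entail the
third, and the rules do not derive it. The theorem must therefore be corrected
before its proof can be simplified.

\paragraph{Contribution.}
$(i)$~We refute both soundness and completeness (Proposition~\ref{false}).
$(ii)$~We prove the theorem for the original rules, with instantiation suitably
restricted, when the conclusion has no $\star$-triple, the classes and
properties of the premise are URIs, and no self-disjoint property is derivable
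(Theorem~\ref{orig}). None of these three hypotheses can be dropped.
$(iii)$~We repair the system and prove it sound and complete for all graphs over
arbitrary domains (Theorem~\ref{main}). The same proof covers the finite domains
of~\cite{SC} unless a $\star$-triple of the conclusion contains a blank node.
Completeness over finite domains in that case is left open.

The argument in~\cite{SC} needs one case per rule for soundness and one case per
semantic condition for the canonical model, and presents a sample of each. We
need neither case analysis. Once an interpretation is viewed as a set of
triples, the conditions \emph{are} rules (Table~\ref{rules}). Models are then
closed sets, which gives soundness, and closed sets are models, which gives
completeness. We use the definitions of~\cite{SC}, with two conventions made
explicit in Remark~\ref{conv}, and none of its results.

\paragraph{Related Work.}
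The proof in~\cite{SC} follows that of Mu\~noz, P\'erez and Gutierrez for
\rhodf~\cite{MPG}. Reading a closed set of facts as a model is the Herbrand
construction for Horn clauses~\cite{vEK}, used for RDF by Hayes~\cite{Hayes}.

The method closest to ours is that of de Bruijn and Heymans~\cite{dBH}, who
embed RDFS in Horn logic and also classify terms by their occurrences in class
and property positions. Ter Horst~\cite{tH} found that the RDFS rules are
incomplete because the syntax forbids some intermediate triples, and repaired
them by allowing generalised triples. We use the same remedy. Handling a negated
name as just another name is familiar from four-valued description
logics~\cite{MHL}.

Our case distinction is a tableau rule, and we treat it by the usual systematic
construction of an open branch~\cite{Smullyan}. It is needed because the truth
of a $\star$-triple is determined by extensions. For RDFS itself, an extensional
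semantics is known to require further rules~\cite{Franconi}, and universal
models may fail to exist under a classical semantics~\cite{DLP}.

Section~\ref{prel} recalls the logic, Section~\ref{proofs} contains the results,
and Section~\ref{concl} states what remains open.

\section{Preliminaries}\label{prel}

\paragraph{Syntax.}
A \emph{term} is a URI, a literal, or one of infinitely many blank nodes. The
URIs $\spp$, $\subc$, $\type$, $\dom$, $\range$, $\disjC$, $\disjP$ are
\emph{reserved}. Every other URI $r$ has a complement $\neg r$, again a
non-reserved URI, with $\neg\neg r=r$. A \emph{plain triple} $(s,p,o)$ consists
of a URI $p$ and non-reserved terms $s,o$. A \emph{$\star$-triple} is
$(s,p,\star_c)$ or $(\star_c,p,s)$, where $s$ is a non-reserved term and $p,c$
are non-reserved URIs. We do not count $\star_c$ as a term. A \emph{graph} is a
finite set of triples.

Each $\star$-triple $\sigma$ has two \emph{clauses}
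$\alpha_i(Y)\to\beta_i(Y)$:
\[
\begin{array}{c|c|c}
\sigma & \alpha_1(Y)\to\beta_1(Y) & \alpha_2(Y)\to\beta_2(Y)\\ \hline
(s,p,\star_c) & (Y,\type,c)\to(s,p,Y) & (s,\neg p,Y)\to(Y,\type,\neg c)\\
(\star_c,p,s) & (Y,\type,c)\to(Y,p,s) & (Y,\neg p,s)\to(Y,\type,\neg c)
\end{array}
\]
The letters $s,p,c$ will always name these three components of a $\star$-triple.

\emph{Generalised terms} are obtained by adding a formal complement $\neg t$,
with $\neg\neg t=t$, for each term $t$ that has none. In a \emph{generalised
triple}, any generalised term may fill any position of a plain triple, or the
position $s$ of a $\star$-triple. A \emph{map} replaces the blank nodes of a
graph by generalised terms. For a set $S$ of generalised triples, let
$\DR(S),\DP(S),\DC(S)$ be the least sets closed under $\neg$ such that:
\begin{enumerate}
\item $\DR(S)$ contains all subjects and objects, with $c$ in place of $\star_c$;
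\item $\DP(S)$ contains the reserved URIs, all predicates, the subjects of
$\dom$- and $\range$-triples, and both ends of $\spp$- and $\disjP$-triples;
\item $\DC(S)$ contains $c$ whenever $\star_c$ occurs, the objects of $\type$-,
$\dom$- and $\range$-triples, and both ends of $\subc$- and $\disjC$-triples.
\end{enumerate}
We call $S$ \emph{closed} if it is closed under all rows of Table~\ref{rules},
with meta-variables ranging over generalised terms. The least closed superset
$\clos(G)$ of a graph $G$ is finite, because it involves only the terms of $G$,
the reserved URIs and their complements.

\begin{table}[t]
\centering\footnotesize
\begin{tabular}{rlll}
\toprule
 & Implication & Rules of \cite{SC} & Conditions of \cite[Def.~5]{SC}\\
\midrule
1 & $(A,\sub,B),(B,\sub,C)\Rightarrow(A,\sub,C)$
  & 2a, 3a & Subproperty 1, Subclass 1\\
2 & $(A,\sub,B)\Rightarrow(\neg B,\sub,\neg A)$
  & 2c, 3c & Subproperty 3, Subclass 3\\
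3 & $(A,\bot,B)\Leftrightarrow(A,\sub,\neg B)$
  & 6d, 6e, 7d, 7e & Disjointness II.3--4\\
4 & $(A,\bot,A)\Rightarrow(A,\bot,B)$, for $B$ of sort $\mathsf K$
  & 6c, 7c & Disjointness I.3--4 (exhaustive)\\
5 & $(D,\spp,E),(X,D,Y)\Rightarrow(X,E,Y)$
  & 2b & Subproperty 2 (inclusion)\\
6 & $(A,\subc,B),(X,\type,A)\Rightarrow(X,\type,B)$
  & 3b & Subclass 2 (inclusion)\\
7 & $(D,\dom,B),(X,D,Y)\Rightarrow(X,\type,B)$ & 4a & Typing I.2\\
  & $(D,\range,B),(X,D,Y)\Rightarrow(Y,\type,B)$ & 4b & Typing I.3\\
8 & $(D,\dom,B),(X,\type,\neg B),(Z,D,Y)\Rightarrow(X,\neg D,Y)$
  & 4c & Typing I.4\\
  & $(D,\range,B),(Y,\type,\neg B),(X,D,Z)\Rightarrow(X,\neg D,Y)$
  & 4d & Typing I.5\\
9 & $(A,e,C),(B,e,D),(C,\disjC,D)\Rightarrow(A,\disjP,B)$
  & 8a, 8b & Disjointness II.1--2\\
\midrule
10 & $\sigma,\ \alpha_i(Y)\Rightarrow\beta_i(Y)$, for a $\star$-triple $\sigma$
  and $i=1,2$ & 4e--4h & Simple 2--5\\
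\bottomrule
\end{tabular}
\caption{Rules and semantic conditions. Here $(\sub,\bot,\mathsf K)$ is
$(\spp,\disjP,\DP)$ or $(\subc,\disjC,\DC)$, and $e$ is $\dom$ or $\range$.
``Of sort $\mathsf K$'' means in $\mathsf K(S)$ for a set $S$ of generalised
triples, and in $\Delta_{\mathsf K}$ for an interpretation.}
\label{rules}
\end{table}

\paragraph{Semantics.}
An \emph{interpretation} $\I$ has non-empty domains $\Delta_\DR$ (resources),
$\Delta_\DP$ (properties) and $\Delta_\DC,\Delta_\DL\subseteq\Delta_\DR$
(classes and literal values). An involution $\neg$ on
$\Delta_\DR\cup\Delta_\DP$ preserves $\Delta_\DR$, $\Delta_\DP$ and
$\Delta_\DC$. Properties and classes have positive extensions
$\DP^+\ext{p}\subseteq\Delta_\DR\times\Delta_\DR$ and
$\DC^+\ext{c}\subseteq\Delta_\DR$, and negative extensions
$\DP^-\ext{p}=\DP^+\ext{\neg p}$ and $\DC^-\ext{c}=\DC^+\ext{\neg c}$. Each URI
or literal $t$ in the vocabulary of $\I$, which includes the reserved URIs, has
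a value $t^\I\in\Delta_\DR\cup\Delta_\DP$. Values respect $\neg$, and literals
denote themselves and lie in $\Delta_\DL$.

We view $\I$ as the set of triples
\[
T_\I=\{(x,p,y)\mid p\in\Delta_\DP,\ (x,y)\in\DP^+\ext{p}\}\ .
\]
In statements about $T_\I$, reserved URIs stand for their values.

\begin{definition}[Model/Entailment]\label{model}
An interpretation $\I$ is \emph{regular} if
\begin{description}
\item[(C1)] $\DC^+\ext{c}=\{x\mid(x,\type,c)\in T_\I\}$ for all $c\in\Delta_\DC$;
\item[(C2)] $\DP(T_\I)\subseteq\Delta_\DP$ and $\DC(T_\I)\subseteq\Delta_\DC$;
\item[(C3)] $T_\I$ is closed under rows 1--9.
\end{description}
An \emph{assignment} $v$ sends blank nodes to resources. It is extended by
$v(t)=t^\I$ on the vocabulary and by $v(\neg t)=\neg v(t)$. A plain triple
$\tau$ is \emph{true} under $v$ if $v(\tau)\in T_\I$. A $\star$-triple is true
if $v(s)\in\Delta_\DR$, $v(p)\in\Delta_\DP$, $v(c)\in\Delta_\DC$ and, with these
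values, both its clauses hold in $T_\I$ for all $Y\in\Delta_\DR$. A triple with
an uninterpreted name is false.

A \emph{model} of $G$ is a regular interpretation in which some assignment makes
all of $G$ true. We write $G\models H$ if all models of $G$ are models of $H$,
and $G\finent H$ if all finite ones are.
\end{definition}

This is Definition~5 of~\cite{SC} in other notation. Condition (C1) is Typing
I.1. Condition (C2) collects Typing II, Disjointness I.1--2, and the membership
parts of Subproperty~2 and Subclass~2. Given these two, we may replace
\[
(x,y)\in\DP^+\ext{p},\qquad (x,y)\in\DP^-\ext{p},\qquad
x\in\DC^+\ext{c},\qquad x\in\DC^-\ext{c}
\]
by membership in $T_\I$ of $(x,p,y)$, $(x,\neg p,y)$, $(x,\type,c)$,
$(x,\type,\neg c)$, respectively. Then Simple 1--5 become our definition of
truth, and the conditions listed beside rows 1--9 become those rows. (Row~2 is
its own converse, and $Z$ in row~8 expresses a projection.) The only conditions
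left are symmetry and sub-transitivity of disjointness, and they follow from
rows 1--3:
\begin{equation}\label{redundant}
\begin{aligned}
(A,\bot,B)&\Rightarrow(A,\sub,\neg B)\Rightarrow(B,\sub,\neg A)
 \Rightarrow(B,\bot,A)\ ,\\
(C,\sub,A),(A,\bot,B)&\Rightarrow(C,\sub,A),(A,\sub,\neg B)
 \Rightarrow(C,\sub,\neg B)\Rightarrow(C,\bot,B)\ .
\end{aligned}
\end{equation}

\begin{remark}[About the semantics]\label{conv}
Definition~\ref{model} makes formal two conventions that~\cite{SC} explains
informally for \rhodf: blank nodes are existential, and subjects and objects
denote resources. We apply the latter also to the term $s$ of a $\star$-triple.
Domains are finite in~\cite{SC}, though not in the RDF semantics~\cite{Hayes},
so the entailment relation of~\cite{SC} is $\finent$. Clearly $G\models H$
implies $G\finent H$.
\end{remark}

\paragraph{Deductive System for \rhoneg.}
In~\cite{SC}, $G\vdash H$ means that a sequence of graphs leads from $G$ to $H$.
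Each step either passes to a graph that maps into the current one (rules 1a and
1b), or adds the conclusion of a rule. Generalised triples are not allowed. The
rules are the 22 of Table~\ref{rules} and ten more:
\begin{itemize}
\item 6a, 6b, 7a and 7b, the implications derived in~\eqref{redundant};
\item 5a and 5b, which perform row~5 followed by row~7 in a single step;
\item 2d and 2e, which replace $p$ by $q$ in a $\star$-triple, given $(p,\spp,q)$;
\item 3d and 3e, which replace $c$ by $d$ in a $\star$-triple, given $(d,\subc,c)$.
\end{itemize}
In that system row~4 has no sort condition, and $\star_c$ may be substituted for
blank nodes and meta-variables. We write $\vdash_0$ for the system in which the
sort condition is imposed and these substitutions are forbidden.

\section{Soundness and Completeness}\label{proofs}

\subsection{Models and Closed Sets}

The next two propositions read Table~\ref{rules} in its two directions.

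\begin{proposition}[Canonical model]\label{canon}
For a closed set $S$, define $\I_S$ by
\[
\Delta_\DR=\Delta_\DL=\DR(S),\qquad \Delta_\DP=\DP(S),\qquad
\Delta_\DC=\DC(S),\qquad T_{\I_S}=\{\tau\in S\mid\tau\text{ is plain}\}\ ,
\]
with class extensions given by (C1). The URIs in $\DR(S)\cup\DP(S)$ and the
literals in $\DR(S)$ denote themselves. If $\DC(S)$ is empty, pad $\Delta_\DR$,
$\Delta_\DL$ and $\Delta_\DC$ with a blank node and its complement. Then $\I_S$
is a model of every graph $G\subseteq S$.
\end{proposition}
\begin{proof}
The domains are non-empty and closed under $\neg$, and
$\DC(S)\subseteq\DR(S)$. Conditions (C1) and (C2) hold by construction, and (C3)
holds because $S$ is closed. Padding does not affect row~4, as it occurs only
when there is no $\disjC$-triple. Assign each blank node of $G$ to itself. The
plain triples of $G$ are then true by the definition of $T_{\I_S}$, and its
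$\star$-triples are true by row~10.
\end{proof}

Taking $S=\clos(G)$, we obtain:

\begin{corollary}
Every graph has a finite model.
\end{corollary}

\begin{proposition}[Soundness of the rules]\label{sound}
Let a set $S$ of generalised triples be true under $v$ in a regular
interpretation $\I$. Then:
\begin{enumerate}
\item $v$ sends $\DR(S),\DP(S),\DC(S)$ into $\Delta_\DR,\Delta_\DP,\Delta_\DC$,
respectively;
\item every triple obtained from $S$ by a row of Table~\ref{rules} is true under $v$;
\item if a map $\mu$ sends a graph $H$ into $S$, then $\I$ is a model of $H$.
\end{enumerate}
\end{proposition}
\begin{proof}
1. Use the definition of $T_\I$ and (C2) for plain triples, the definition of
truth for $\star$-triples, and the closure of the domains under $\neg$.

2. For rows 1--9, apply $v$ to the instance and use (C3). The sort condition is
preserved by point~1. Row~10 is part of the definition of truth.

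3. By point~1, $v\circ\mu$ sends the blank nodes of $H$ to resources. It makes
$H$ true because $v$ makes $\mu(H)$ true.
\end{proof}

\subsection{The Original Deductive System}

Theorem~1 of~\cite{SC} asserts that $G\vdash H$ if and only if $G\finent H$.
Both implications fail.

\begin{proposition}[Counterexamples]\label{false}
Let $a,b,c,p$ be distinct non-reserved URIs, no two complementary, and let $x,y$
be blank nodes. In cases 1--3 below, $G\models H$ but $G\nvdash H$. In case~4,
$G\vdash H$ but $G\finent H$ fails.
\[
\begin{array}{lll}
1. & G=\{(p,\range,c),(a,p,b)\}, & H=\{(a,\neg p,\star_{\neg c})\};\\
2. & G=\{(p,\disjP,p),(a,p,b)\}, & H=\{(a,\subc,b)\};\\
3. & G=\{(a,\subc,x)\},          & H=\{(y,\subc,\neg a)\};\\
4. & G=\{(c,\disjC,c),(a,p,b)\}, & H=\{(c,\disjC,a)\}.
\end{array}
\]
\end{proposition}
\begin{proof}
1. The clauses are $(Y,\type,\neg c)\to(a,\neg p,Y)$ and
$(a,p,Y)\to(Y,\type,c)$. They hold in each model of $G$ by rows 8 and~7, and
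$a,\neg p,\neg c$ have values in the required domains by
Proposition~\ref{sound}. But no step of $\vdash$ introduces a $\star$-triple
into a graph that has none.

2. In each model of $G$ we have $\neg\subc\in\Delta_\DP$. Rows 4, 3 and~5 give
$(p,\disjP,\neg\subc)$, $(p,\spp,\subc)$ and $(a,\subc,b)$ in turn. But no step
of $\vdash$ introduces the predicate $\subc$ or $\disjC$ into a graph that has
neither. In particular rows 5 and~8 cannot, since subjects and objects in a
graph are non-reserved.

3. Entailment follows from row~2. In a graph that maps into $G$, every predicate
is $\subc$ and every object is a blank node that is not a subject. No rule adds
a triple to such a graph, since rows 2 and~3 would need the complement of a
blank node. So every derivable graph maps into $G$, and $H$ does not.

4. Rule 6c derives $H$. All triples of $\clos(G)\setminus G$ come from rows 1--4
for classes and have both ends in $\{c,\neg c\}$. Hence the finite model
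$\I_{\clos(G)}$ of $G$ is not a model of $H$.
\end{proof}

\begin{remark}
Cases 1, 2 and~4 do not depend on the two conventions of Remark~\ref{conv}.
Case~1 contradicts Proposition~6 of~\cite{SC}, whose proof treats
$\star$-triples as plain. In cases 2 and~3, the structure built in Proposition~4
of~\cite{SC} is not a model. The situation of case~2 arises in Example~4
of~\cite{SC}, where rows 1--3 make $\neg\mathtt{hasTreatment}$ self-disjoint.
\end{remark}

Cases 1--3 exhibit the only obstacles to completeness. Each of them violates
exactly one hypothesis of the next theorem.

\begin{theorem}[Soundness \& Completeness, original rules]\label{orig}
Let $G$ and $H$ be graphs. If $G\vdash_0H$ then $G\models H$. Conversely,
$G\finent H$ implies $G\vdash_0H$, provided that
\begin{enumerate}
\item $H$ has no $\star$-triple;
\item there is no $p$ with $G\vdash_0\{(p,\disjP,p)\}$; and
\item $\DP(G)\cup\DC(G)$ contains no blank node and no literal.
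\end{enumerate}
\end{theorem}
\begin{proof}
For soundness, Proposition~\ref{sound} covers maps and the rows of the table,
and hence their compositions 5a, 5b, 6a, 6b, 7a and~7b. Rules 2d and~2e weaken
$\beta_1$ and strengthen $\alpha_2$, by rows 2 and~5. Rules 3d and~3e strengthen
$\alpha_1$ and weaken $\beta_2$, by rows 2 and~6. The new property or class lies
in the required domain by (C2), so these four rules also preserve truth.

For completeness, build $\clos(G)$ one triple at a time. We claim that each
stage $S$ is a graph with $G\vdash_0S$, $\DP(S)=\DP(G)$ and $\DC(S)=\DC(G)$.
Suppose this holds for $S$. By hypothesis~2, row~4 does not apply to properties.
In every other instance, the subject and object of the conclusion are
non-reserved. Each term that is complemented, or moved to predicate position, is
a non-reserved member of $\DP(S)\cup\DC(S)$, and so is a URI by hypothesis~3.
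The conclusion is therefore an ordinary triple, and it has no new class or
property. This proves the claim.

Now $\I_{\clos(G)}$ is a finite model of $G$, so some assignment makes $H$ true
in it. By hypothesis~1, that assignment is a map sending $H$ into $\clos(G)$.
Rule~1a completes the derivation.
\end{proof}

\subsection{A Deductive System for All Graphs}

Generalised triples take care of cases 2 and~3 of Proposition~\ref{false}. For
case~1 we add a single rule, which says that a $\star$-triple is true or else
one of its clauses has a counterexample. The ten rules outside
Table~\ref{rules} are no longer needed.

\begin{definition}[Derivation $\Vdash$]\label{deriv}
Fix a graph $H$. A \emph{state} is a pair $(S,N)$ of finite sets of generalised
triples, thought of as true and false, respectively. There are two kinds of
step.
\begin{description}
\item[Rule:] if a row of Table~\ref{rules} yields $\tau$ from $S$, pass to
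$(S\cup\{\tau\},N)$.
\item[Split:] let $\sigma$ be the image of a $\star$-triple of $H$ under a map,
with $s\in\DR(S)$, $p\in\DP(S)$ and $c\in\DC(S)$. Take a blank node $w$ such
that neither $w$ nor $\neg w$ occurs in the state, and branch into the three
states
\[
(S\cup\{\sigma\},\,N)\qquad\text{and}\qquad
(S\cup\{\alpha_i(w)\},\,N\cup\{\beta_i(w)\})\quad(i=1,2)\ .
\]
\end{description}
A state is \emph{final} if $S\cap N\neq\emptyset$ or some map sends $H$ into
$S$. It is \emph{provable} if it is the root of a finite tree of steps whose
leaves are all final. We write $G\Vdash H$ if $(G,\emptyset)$ is provable.
\end{definition}

If $H$ has no $\star$-triple there are no splits, and $G\Vdash H$ just says that
$H$ maps into $\clos(G)$.

\begin{example}
In case~1 of Proposition~\ref{false}, split on the triple of $H$. The first
branch is final, and the others become final by rows 8 and~7.

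To see why cases are needed, take
\[
G=\{(p,\range,c),(\star_{\neg c},p,a)\},\qquad
H=\{(x,\neg p,\star_{\neg c})\}\ .
\]
Consider a model of $G$. If $\neg c$ has no instance, then $x=a$ makes $H$ true,
by row~7. If it has an instance $w$, then $(w,p,a)$ holds, and $x=w$ works as in
case~1. So $G\models H$. Yet no ground instance of $H$ is entailed, as all of
them fail in the canonical model of the closed set
\[
G\cup\{(w,\type,\neg c),\,(w,p,a),\,(a,\type,c),\,(w,\neg p,w)\}\ .
\]
Thus $H$ cannot be obtained by adding entailed ground triples to $G$ and then
applying a map.
\end{example}

\begin{theorem}[Soundness \& Completeness, repaired system]\label{main}
For all graphs $G$ and $H$, we have $G\Vdash H$ if and only if $G\models H$. If
no $\star$-triple of $H$ contains a blank node, both are equivalent to
$G\finent H$.
\end{theorem}
\begin{proof}
\emph{Soundness.} Let $G\Vdash H$ and let $\I$ be a model of $G$. Call $(S,N)$
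\emph{realised} if some assignment in $\I$ makes all of $S$ true and all of $N$
false. The root $(G,\emptyset)$ is realised, and every step from a realised
state has a realised successor. For Rule, this is point~2 of
Proposition~\ref{sound}. For Split, point~1 puts the values of $s,p,c$ in the
required domains. So either $\sigma$ is true, or one of its clauses fails at
some resource, which we assign to $w$. Hence some leaf is realised. At that leaf
$S\cap N=\emptyset$, so $H$ maps into $S$, and $\I$ is a model of $H$ by
point~3.

\emph{Completeness.} Suppose that $(G,\emptyset)$ is not provable. Every step
from an unprovable state has an unprovable successor. Each state offers finitely
many triples $\tau$ to add and $\sigma$ to split, and these remain available as
$S$ grows. Starting from $(G,\emptyset)$, treat each of them once, in the order
in which they become available, and always pass to an unprovable successor.

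Let $(S,N)$ be the union of the resulting chain. Then $S$ is closed. No state of
the chain is final and $H$ is finite, so $S\cap N=\emptyset$ and no map sends
$H$ into $S$. By Proposition~\ref{canon}, $\I_S$ is a model of $G$.

Assume that an assignment $v$ makes $H$ true in $\I_S$. Its values are
generalised terms, so it is a map, and it sends the plain triples of $H$ into
$S$. Let $\sigma$ be the image of a $\star$-triple of $H$. Truth puts the URI
$c$ in $\Delta_\DC$, so there is no padding, and $s\in\DR(S)$, $p\in\DP(S)$,
$c\in\DC(S)$. Hence $\sigma$ was split. Had the chain taken one of the last two
branches, we would have $\alpha_i(w)\in S$ and $\beta_i(w)\notin S$, so a clause
of $\sigma$ would fail. Therefore $\sigma\in S$. Thus $v$ sends $H$ into $S$, a
contradiction. It follows that $G\not\models H$.

\emph{Finite domains.} If no $\star$-triple of $H$ contains a blank node, the
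chain has at most $|H|$ splits. Then $S$ involves finitely many terms, and the
countermodel $\I_S$ is finite.
\end{proof}

\section{Conclusions}\label{concl}

The soundness and completeness theorem for \rhoneg\ is false as stated.
Identifying the semantic conditions with rules gives short proofs of two
corrections. Theorem~\ref{orig} keeps the original rules, restricts their
instantiation, and needs three hypotheses for completeness. Theorem~\ref{main}
repairs the rules and covers all graphs over arbitrary domains.

We have not determined whether $\models$ and $\finent$ agree when a
$\star$-triple of the conclusion contains a blank node. By Theorem~\ref{main},
this is exactly the question of whether $\Vdash$ is complete over finite domains
in that remaining case.

\end{document}
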